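# Projections Determine Compressibility: The Bit Cost of Quantizing a Singular Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits scalar quantization needs to bring an arbitrary analytic loss within $\epsilon$ of its minimum, as $\epsilon\to0$. At a common bit-width the answer is $\beta\log(1/\epsilon)$ bits per weight, where $\beta$ is a new rational invariant read off from any resolution of singularities. It is at least $\lambda/d$, the value predicted from the local learning coefficient $\lambda$. It can exceed that value by an unbounded factor, and it can rank two minima in the opposite order. With a separate bit-width for each weight, the total cost is $\lambda\log(1/\epsilon)$, and ordinary binary fixed-point numbers attain it. We also describe every feasible allocation of bits and compute $\beta$ for several families of networks.

## 1 Introduction

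A basic problem in model compression is to say how few bits can represent a trained network without raising its loss by more than $\epsilon$. For a quadratic loss, the Hessian gives the answer. Neural networks are singular: their near-optimal parameters form thin, curved and branching sets, and a quantizer may use any point of such a set. Which feature of this geometry sets the price?

Urdshals et al. (2025) propose that it is volume. The $\epsilon$-optimal set has volume of order $\epsilon^\lambda\log^{m-1}(1/\epsilon)$, where $\lambda$ is the local learning coefficient (LLC) and $m$ its multiplicity. Equating this with the volume of a grid cell in $d$ dimensions predicts a critical bit-width
$$b^*(\epsilon)\approx\frac{\lambda}{d}\log\frac1\epsilon .\tag{1}$$
They offer (1) as an informal argument, compare LLC estimates with compressibility in language models, and name rigorous limits of compression as the goal.

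The difficulty is that the codebook of a scalar quantizer is a product set, and volume does not decide whether a thin set meets a product. We show that the deciding quantities are the volumes of all coordinate projections of suitable pieces of the set.

**Contributions.**

- **We find the limits of scalar quantization for every analytic loss** (Theorem 1). For each allocation of bits, we give the exact exponent of the probability that the codebook contains an $\epsilon$-optimal point. The upper bound covers all dithered scalar quantizers, and uniform grids with generic step sizes match it. At zero bits the exponent is $\lambda$.
- **We replace (1) by the correct law** (Theorem 2). The slope is an invariant $\beta\ge\lambda/d$, and we characterize equality.
- **We show that the LLC is the exact cost of mixed precision** (Theorem 3). The code uses plain binary fractions and no randomness.
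- **We evaluate $\beta$ for networks** (Section 5). The law (1) holds for deep linear networks of constant width and for generic interpolating networks. It fails for some two-layer linear networks.

So the LLC measures the total information in the weights. Compressibility at a common bit-width also depends on how evenly that information can be shared among them.

## 2 Related Work

**Singular learning theory and coding.** The volume law is due to Watanabe (2009), and the LLC to Lau et al. (2024). Urdshals et al. (2025) build a two-part code with redundancy governed by $\lambda$, using a net in the space of distributions. Troiani and Murfet (2026) obtain the same coefficient in a bound on Solomonoff code length. Random codes for weights (Havasi et al., 2019) also pay a log-volume price. These results do not determine the cost of storing each weight at a fixed precision.

**Quantization theory.** The sharp results closest to ours concern quadratic losses. WaterSIC gives each coordinate its own step size and comes within $0.255$ bit of the high-rate limit (Lifar et al., 2026; Ordentlich and Polyanskiy, 2026). Harbuzova et al. (2026) treat codebooks that do not know the quadratic form. Theorem 3 is a nonlinear counterpart of the successive rounding in WaterSIC and GPTQ (Frantar et al., 2023). Gribonval et al. (2023) exploit a particular degeneracy, the rescaling of a rank-one factorization, to improve on rounding to nearest.

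**Random sets that meet a given set.** Volume is the right criterion for a random lattice (Athreya and Margulis, 2009). For a randomly rotated cubic lattice with $d\ge5$, the same follows from Kovrijkine (2002). For product structures, a condition on every subset of coordinates is familiar from thresholds for subgraphs (Bollobás, 1981), the multivariate covering lemma (El Gamal and Kim, 2011), and spread measures (Frankston et al., 2021). Our moment arguments follow that pattern. The new step is to solve the resulting optimization for analytic sublevel sets. It uses standard volume estimates from tame geometry (Yomdin and Comte, 2004). The test families of Section 4 are modelled on the description of log canonical thresholds by jets (Mustață, 2002).

## 3 Theory: Singular Quantization

### 3.1 Setup

Let $W\subset\mathbb R^d$ be a closed cube, rescaled to $[0,1]^d$. Let the excess loss $K\ge0$ be analytic near $W$, not identically zero, with minimum $0$ on $W$. Piecewise analytic losses are also allowed (Appendix A.1). Taking a small cube around a minimum $w^*$ gives the local theory. Put
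$$S_\epsilon=\{w\in W:K(w)\le\epsilon\},\qquad \Lambda=\log(1/\epsilon).$$
Logarithms are in base 2 and $\epsilon$ is small. Constants in $\lesssim$ and $\asymp$ depend only on $K$ and $W$. Thus $\mathrm{Vol}(S_\epsilon)\asymp\epsilon^\lambda\Lambda^{m-1}$.

For $I\subseteq[d]=\{1,\dots,d\}$, a subscript $I$ on a set or map denotes projection to those coordinates. On a density it denotes the marginal. For vectors $n$ and $x$ we write $n_I=\prod_{i\in I}n_i$ and $x(I)=\sum_{i\in I}x_i$.

A lower bound on bits must exclude codebooks that happen to contain $w^*$. We use the usual device of dithering.

**Definition 1.** A *dithered quantizer with levels* $n_1,\dots,n_d\ge1$ is a random product $C=C_1\times\dots\times C_d$ of finite subsets of $[0,1]$ such that
$$\mathbb E\,\#\Big(A\cap\prod_{i\in I}C_i\Big)\le n_I\,\mathrm{Vol}(A)\tag{2}$$
for all $I$ and all Borel $A\subseteq\mathbb R^I$. It *succeeds* if $C\cap S_\epsilon\ne\emptyset$.

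Any product codebook with $|C_i|\le n_i$, evenly spaced or not, satisfies (2) after a uniform random shift modulo $1$. So does the **generic grid**
$$C_i=[0,1]\cap\frac{\theta_i}{n_i}(\mathbb Z+u_i),$$
where $\theta_i\in[1,2]$ and $u_i\in[0,1]$ are independent and uniform. This grid is axis-aligned and its construction does not involve $K$.

### 3.2 Product Codes

Resolution of singularities covers $W$, up to a null set, by finitely many analytic charts $g:[0,1]^d\to W$ in which
$$K(g(y))=(\text{unit})\cdot y^k,\qquad \det Dg(y)=(\text{unit})\cdot y^h .$$
Charts with $k=0$ miss $S_\epsilon$, and we discard them. A *direction* is a pair $v=(g,\alpha)$, where $\alpha\in\mathbb R^d_{\ge0}$ satisfies $k\cdot\alpha=1$ and $\alpha_j=0$ whenever $k_j=0$. It describes the piece $\{y_j\lesssim\epsilon^{\alpha_j}\}$ of the sublevel set. The directions form a finite union $\mathcal V$ of simplices.

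For nonempty $I$, let $\mathcal N_I\subset\mathbb N^d$ be the set of exponents that occur in the Taylor series at $0$ of at least one of the functions
$$\Big(\prod_{j\in J}y_j\Big)\det\frac{\partial g_I}{\partial y_J},\qquad |J|=|I|.\tag{3}$$
Define the **marginal learning coefficients** of $v$ by
$$\lambda_I(v)=\min_{a\in\mathcal N_I}a\cdot\alpha,\qquad\lambda_\emptyset(v)=0 .$$
By Dickson's lemma, $\mathcal N_I$ has finitely many minimal elements. Hence $\lambda_I$ is continuous and piecewise linear, with integer coefficients. Laplace expansion shows that it is nondecreasing in $I$. Since $\lambda_{[d]}(v)=\sum_j(h_j+1)\alpha_j$, Watanabe's formula reads
$$\lambda=\min_{v\in\mathcal V}\lambda_{[d]}(v).$$

For $x\in\mathbb R^d_{\ge0}$ define
$$E(x)=\min_{v\in\mathcal V}\ \max_{I\subseteq[d]}\ \big(\lambda_I(v)-x(I)\big)\ \ge0 .$$

**Theorem 1.** *Give weight $i$ a budget of $x_i\Lambda$ bits, so that $n_i=\epsilon^{-x_i}$. Uniformly in $x\in\mathbb R^d_{\ge0}$:*

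*(a) Every dithered quantizer succeeds with probability $\lesssim\epsilon^{E(x)}\Lambda^{d-1}$.*

*(b) The generic grid succeeds with probability $\gtrsim\epsilon^{E(x)}$.*

*(c) If $E(x)=0$ and $T\ge1$, the generic grid with at least $T\epsilon^{-x_i}$ levels for weight $i$ fails with probability $\lesssim1/T$.*

In particular, $E$ does not depend on the resolution, and $E(0)=\lambda$. The feasible allocations form the set $\{E=0\}$, a finite union of rational polyhedra.

*Proof.* For a chart $g$ and $s\in(0,1]^d$, put
$$P_s=g\Big(\prod_j[0,s_j]\Big),\qquad \mu_I(s)=\max_{a\in\mathcal N_I}s^a,\qquad\mu_\emptyset=1 .$$
Lemma 3 gives a probability density $f_s$ on $P_s$ such that, for all $I$ and uniformly in $s$,
$$\mathrm{Vol}\big((P_s)_I\big)\lesssim\mu_I(s),\qquad \|(f_s)_I\|_\infty\lesssim1/\mu_I(s).\tag{4}$$

(a) By (2), null sets are met with probability zero. So consider a point $g(y)\in S_\epsilon$ with all $y_j>0$. Then $y^k\lesssim\epsilon$. Setting $\alpha_j=\log y_j/\log y^k$ when $k_j>0$ defines a direction with $y_j\lesssim\epsilon^{\alpha_j}$ for all $j$. This bound survives moving $\alpha$ by $1/\Lambda$.

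Take a $1/\Lambda$-net of $\mathcal V$ with $O(\Lambda^{d-1})$ points. Up to a null set, $S_\epsilon$ is covered by the corresponding pieces $P_s$, where $s_j=\min(1,C_0\epsilon^{\alpha_j})$ for a constant $C_0$. A product that meets $P_s$ also meets it in every projection. By (2) and (4), this has probability
$$\lesssim\min_I n_I\,\mu_I(s)\lesssim\min_I\epsilon^{\lambda_I(v)-x(I)}\le\epsilon^{E(x)} .$$
A union bound proves (a).

(b), (c) Let $v=(g,\alpha)$ attain $E(x)$. Set
$$s_j=(c\epsilon)^{\alpha_j},\tag{5}$$
with the constant $c\le1$ small enough that $P_s\subseteq S_\epsilon$. Then $\mu_I(s)\asymp\epsilon^{\lambda_I(v)}$. By Lemma 1, the generic grid meets $P_s$ with probability at least $1/(1+\Delta)$, where
$$\Delta\lesssim\sum_{I\ne\emptyset}\epsilon^{-\lambda_I(v)}/n_I .$$
This is $\lesssim\epsilon^{-E(x)}$ in case (b) and $\lesssim1/T$ in case (c). ∎

### 3.3 Relation to compressibility

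First give all weights the same precision. Let $b^*(\epsilon)$ be the least integer $b\ge0$ for which the generic grid with all $n_i=2^b$ succeeds. Define the **quantization exponent**
$$\boxed{\ \beta=\min_{v\in\mathcal V}\ \max_{I\ne\emptyset}\ \frac{\lambda_I(v)}{|I|}\ }$$
Call $v$ *balanced* if $\lambda_I(v)/|I|\le\lambda_{[d]}(v)/d$ for all nonempty $I$. Call it *strictly balanced* if the inequality is strict whenever $I\ne[d]$.

**Theorem 2.**

*(a) The number $\beta$ is rational, and*
$$\beta\Lambda-(d-1)\log\Lambda-O_p(1)\ \le\ b^*(\epsilon)\ \le\ \beta\Lambda+O_p(1).$$
*The lower bound holds for every family of dithered quantizers.*

*(b) We have $\beta\ge\lambda/d$. Equality holds if and only if some direction with $\lambda_{[d]}(v)=\lambda$ is balanced.*

*(c) Suppose such a direction is strictly balanced and lies in a chart where $(h_j+1)/k_j=\lambda$ for $m$ indices $j$. Then*
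$$d\,b^*(\epsilon)=\lambda\Lambda-(m-1)\log\Lambda+O_p(1).$$

*Proof.* (a) The minimum of a rational piecewise linear function on a rational simplex is rational. The upper bound is Theorem 1(c) at $x=(\beta,\dots,\beta)$.

Every $v$ has a nonempty $I$ with $\lambda_I(v)\ge\beta|I|$. Hence $E(\gamma,\dots,\gamma)\ge\beta-\gamma$ for $0\le\gamma\le\beta$. By Theorem 1(a), a bit-width $b\le\beta\Lambda$ succeeds with probability $\lesssim2^{b-\beta\Lambda}\Lambda^{d-1}$. Summing over $b$ gives the lower bound.

(b) Take $I=[d]$ in the definition of $\beta$, and note that the minimum over $v$ is attained.

(c) The lower bound follows from (2) with $A=S_\epsilon$, summed over $b$.

For the upper bound, the minimizers of $\lambda_{[d]}$ in the given chart form an $(m-1)$-simplex. On a neighbourhood of $v$ in this simplex, $\lambda_I\le\lambda|I|/d-\delta$ for some $\delta>0$ and all nonempty proper $I$. Choose $\asymp\Lambda^{m-1}$ directions there, at mutual sup-distance at least $2/\Lambda$, and define $s$ for each by (5).

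The boxes $\prod_j(s_j/2,s_j)$ are disjoint and $g$ is injective on $(0,1)^d$. By Lemma 3, the densities $f_s$ therefore live on disjoint sets. Their average $f$ satisfies
$$\|f\|_\infty\lesssim1/\mathrm{Vol}(S_\epsilon),\qquad \|f_I\|_\infty\lesssim\epsilon^{\delta-\lambda|I|/d}\quad(\emptyset\ne I\ne[d]).$$
With at least $T\,\mathrm{Vol}(S_\epsilon)^{-1/d}$ levels per weight, Lemma 1 bounds the failure probability by $O(1/T)$. ∎

A single codebook shared by all weights also attains $\beta$. The union of the $d$ sets $C_i$ is such a codebook, and it costs only $\log d+O(1)$ more bits per weight.

The encoder must search the grid. Suppose $K$ vanishes to order $o$ at an interior minimum $w^*$. The grid point nearest to $w^*$ is $w^*+2^{-b}\zeta$, where $\zeta$ is bounded and has a fixed density. Its loss is of exact order $2^{-ob}$ in probability. So rounding to nearest has slope $1/o$, which is $1/2$ whenever the Hessian is nonzero, and
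$$\lambda/d\ \le\ \beta\ \le\ 1/o .$$

Now let the precision vary between weights.

**Theorem 3.** *Order the weights in any way, choose $v$ with $\lambda_{[d]}(v)=\lambda$, and put $x_i=\lambda_{[i]}(v)-\lambda_{[i-1]}(v)\ge0$. There is $c_1>0$ with the following property. If each $C_i$ meets every closed subinterval of $[0,1]$ of length $c_1\epsilon^{x_i}$, then $C_1\times\dots\times C_d$ meets $S_\epsilon$.*

*In particular, $S_\epsilon$ contains a point whose coordinates are binary fractions with $\lambda\Lambda+O(1)$ digits in total. Conversely, a dithered quantizer with $\sum_i\log n_i\le\lambda\Lambda-(m-1)\log\Lambda-t$ succeeds with probability $\lesssim2^{-t}$.*

*Proof.* The converse is (2) with $A=S_\epsilon$. For the first claim, take $s$ as in (5) and let $\ell_i=c_1\epsilon^{x_i}$. Define sets $G_i\subseteq(P_s)_{[i]}$ backwards from $G_d=P_s$. A point $p\in\mathbb R^{i-1}$ belongs to $G_{i-1}$ if the fibre of $G_i$ over $p$ contains a closed interval of length $\ell_i$.

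These sets form a definable family with parameters $(s,\ell)$. So their fibres have a uniformly bounded number of components (Appendix A.1). Over a point outside $G_{i-1}$, the fibre of $G_i$ therefore has length $\lesssim\ell_i$. If $X$ has density $f_s$, then (4) gives
$$\mathbb P\big(X_{[i]}\in G_i,\ X_{[i-1]}\notin G_{i-1}\big)\lesssim\frac{\ell_i\,\mu_{[i-1]}(s)}{\mu_{[i]}(s)}\lesssim c_1 .$$
For small $c_1$ these $d$ probabilities sum to less than $1$. Since $X\in G_d$, the set $G_0\subseteq\mathbb R^0$ is nonempty. We can now choose $w_1\in C_1$, then $w_2\in C_2$, and so on, keeping $(w_1,\dots,w_i)\in G_i$. The final point lies in $P_s\subseteq S_\epsilon$. The digit count follows from $\sum_ix_i=\lambda$. ∎

The increments $x_i$ act as a chain rule for the LLC. Each is the precision that one weight needs when the earlier weights are fixed and the later ones can still compensate.

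## 4 Methodology

A full resolution is rarely available for a network. Lower bounds on $\beta$ follow from any cover of $S_\epsilon$ by a few sets with small projections. For upper bounds we use the following tool.

A *test family of order* $\kappa\ge1$ is an analytic map $\Phi:U\times(-t_0,t_0)\to W$, with $U\subseteq\mathbb R^p$ open and connected, such that $K(\Phi(z,t))=O(|t|^\kappa)$ locally uniformly in $z$. Let $o_I$ be the largest integer such that $t^{o_I}$ divides every $|I|\times|I|$ minor of $\partial\Phi_I/\partial z$. We require $o_{[d]}<\infty$.

**Proposition 4.** *For every test family, $\beta\le\max_{I\neq\emptyset} o_I/(\kappa|I|)$. If $I\mapsto o_I$ is invariant under a group of permutations of $[d]$, the maximum is attained at a union of orbits.*

*Proof.* Let $\mathcal J_I$ be the Euclidean norm of the vector of minors. Choose a small closed cube $Q\subset U$ on which, for every $I$, the coefficient of $t^{o_I}$ in that vector has no zero. Then $\mathcal J_I\asymp t^{o_I}$ on $Q$ for small $t>0$, with constants depending on $\Phi$.

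For $t=c\,\epsilon^{1/\kappa}$, push the uniform law on $Q$ forward by $\Phi(\cdot,t)$. By Lemma 2(b), this gives a density on $S_\epsilon$ with marginals $O(\epsilon^{-o_I/\kappa})$. Lemma 1 and the lower bound of Theorem 2(a) give the first claim.

The Hadamard–Fischer inequality for Gram determinants says that $\mathcal J_{I\cup I'}\mathcal J_{I\cap I'}\le\mathcal J_I\mathcal J_{I'}$. Hence
$$o_{I\cup I'}+o_{I\cap I'}\ge o_I+o_{I'} .$$
So the sets that maximize $o_I/|I|$ are closed under union, and the largest one is invariant. ∎

For linear networks this reduces the $2^d$ subsets of weights to subsets of layers.

## 5 Results

**Deep linear networks.** Let $K=\|A_L\cdots A_1-A_*\|^2$, where all matrices are $H\times H$ and $A_*$ has rank $r$. Thus $d=LH^2$. Write $H'=H-r=e_1+\dots+e_L$, with nonnegative integers $e_l$ that differ by at most $1$. By Aoyagi (2024), in the form given by Lehalleur and Rimányi (2024), the smallest LLC over all zeros of $K$ is
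$$\lambda_0=\frac12\Big(r(2H-r)+\frac{H'^2+\sum_le_l^2}{2}\Big).\tag{6}$$

**Theorem 5.** *For all $L,H,r$, almost every $A_*$ of rank $r$, and every sufficiently large cube centred at $0$, we have $\beta=\lambda/d=\lambda_0/d$.*

So (1) is correct at every depth and rank when the width is constant. Unequal widths behave differently.

**Theorem 6.** *Let $K=\|A_2A_1\|^2$ on a cube centred at $0$, with $A_1\in\mathbb R^{H\times M}$ and $A_2\in\mathbb R^{N\times H}$. Then*
$$\beta=\frac12\min_\varrho\max\left\{\frac{\mathbb E\,(H-\varrho)(M-\varrho)}{HM},\ \frac{\mathbb E\,\varrho\,(N-H+\varrho)_+}{HN},\ \frac{\mathbb E\,[(H-\varrho)(M-\varrho)+N\varrho]}{H(M+N)}\right\},$$
*where $\varrho$ ranges over random variables with values in $\{0,\dots,\min(H,M)\}$.*

Both proofs are in Appendix A.3. Keeping only the third term in Theorem 6 gives $\lambda/d$ (Aoyagi and Watanabe, 2005). When $N\ge H+M$, that term is minimized only by $\varrho=0$, which makes the first term $1$. So (1) fails throughout this range. For a single neuron ($H=M=1$) with $N$ outputs,
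$$\frac\lambda d=\frac1{2(N+1)},\qquad\beta=\frac14 .$$

**A smaller LLC can mean less compressibility.** Take $K=|a_1c_1+a_2c_2|^2$ with $a\in\mathbb R^2$ and $c_1,c_2\in\mathbb R^3$. This is a linear network with two hidden units.

- Near a minimum with $a=0$ and $c_1,c_2$ independent, $K\asymp|a|^2$ and $\lambda=1$. The projection of $S_\epsilon$ to $a$ has area $O(\epsilon)$, so $\beta=1/2$.
- Near a minimum with $a=(1,1)$ and $c_1=-c_2$, we have $\lambda=3/2$. Use the test family $c_1=-(a_2/a_1)c_2+tz$, of order $2$, with variables $(a,c_2,z)$. A factor $t$ is needed only when $I$ contains both weights that lead to the same output. So $o_I\le|I|/2$ and $\beta\le1/4$.

The second minimum has the larger LLC and, to leading order, needs at most half as many bits.

**Interpolating networks.** The law (1) holds for any analytic architecture whose constraints are in general position.

**Proposition 7.** *Let $K=\sum_{j=1}^N(F(\xi_j,w)-F(\xi_j,w^*))^2$, with $F$ analytic and $N<d$. Suppose that no $N\times N$ minor of the matrix $(\partial_{w_i}F(\xi_j,w^*))$ vanishes. On a small cube around $w^*$, we have $\lambda=N/2$ and $b^*(\epsilon)=(\lambda/d)\Lambda+O_p(1)$.*

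The hypothesis holds for almost all inputs $\xi_j$ in a connected domain if the functions $\partial_{w_i}F(\cdot,w^*)$ are linearly independent.

*Proof.* By the implicit function theorem, $\mathrm{Vol}(S_\epsilon)\asymp\epsilon^{N/2}$, and each slice with $w_I$ fixed has volume $\lesssim\epsilon^{\min(N,d-|I|)/2}$. So the uniform density on $S_\epsilon$ has marginals
$$\lesssim\epsilon^{-(N-d+|I|)_+/2}\le\epsilon^{-N|I|/(2d)} .$$
Lemma 1 gives the upper bound, and (2) gives the lower bound. ∎

## 6 Conclusion

The resolution of singularities that yields the LLC also yields the limits of scalar quantization, once all minors of its Jacobian are kept. The determinant gives $\lambda$, the cost of mixed precision. The smaller minors record how much information each subset of weights must carry. They determine $\beta$ and all feasible allocations.

The results are asymptotic in $\epsilon$, with constants that depend on the model, and they do not provide an efficient encoder. They therefore do not by themselves explain the experiments of Urdshals et al. (2025), which round to nearest at a fixed tolerance.

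Two questions remain open. One is the coefficient of $\log\Lambda$ outside the setting of Theorem 2(c). The other is the exponent of a dithered grid whose steps are exactly equal. Our lower bound applies to that grid but need not be attained: for $K=(w_1-w_2)^2$ its slope is $1/2$, while $\beta=1/4$.

## References

- M. Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks* 172, 2024.
- M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18, 2005.
- J. Athreya and G. Margulis. Logarithm laws for unipotent flows, I. *J. Mod. Dyn.* 3, 2009.
- B. Bollobás. Threshold functions for small subgraphs. *Math. Proc. Cambridge Philos. Soc.* 90, 1981.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.
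- K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 2021.
- E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. *ICLR*, 2023.
- R. Gribonval, T. Mary and E. Riccietti. Optimal quantization of rank-one matrices in floating-point arithmetic, with applications to butterfly factorizations. Preprint, 2023.
- A. Harbuzova, O. Ordentlich and Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.
- M. Havasi, R. Peharz and J. M. Hernández-Lobato. Minimal random code learning. *ICLR*, 2019.
- H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.
- O. Kovrijkine. On the $L^2$-norms of periodizations of functions. arXiv:math/0202020, 2002.
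- E. Lau, Z. Furman, G. Wang, D. Murfet and S. Wei. The local learning coefficient: a singularity-aware complexity measure. arXiv:2308.12108, 2024.
- S. P. Lehalleur and R. Rimányi. Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920, 2024.
- E. Lifar, S. Savkin, O. Ordentlich and Y. Polyanskiy. WaterSIC. Preprint, 2026.
- M. Mustață. Singularities of pairs via jet schemes. *J. Amer. Math. Soc.* 15, 2002.
- O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.
- W. Troiani and D. Murfet. Solomonoff induction and singular integrals. arXiv:2609.01666, 2026.
- E. Urdshals, E. Lau, J. Hoogland, S. van Wingerden and D. Murfet. Compressibility measures complexity: Minimum description length meets singular learning theory. arXiv:2510.12077, 2025.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
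- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## Appendix

Section A.1 states the assumptions and the cited geometric results. Section A.2 proves the lemmas behind Theorem 1. Section A.3 proves the two theorems on linear networks.

## A Theoretical Results for Singular Quantization

### A.1 Assumptions

**The loss.** It suffices that $K\ge0$ be continuous, have a zero in $W$, and be piecewise analytic in the following sense. The cube $W$ is a finite union of sets $W\cap\{p_1\ge0,\dots,p_q\ge0\}$, and on each set $K$ agrees with a function $K'$. Here $K'$ and the $p_j$ are analytic near $W$ and not identically zero. This includes the squared error of a ReLU network on a finite dataset that it can fit, provided the loss does not vanish on an open set.

**Resolution of singularities** (Hironaka, 1964; Watanabe, 2009, Chapters 2, 6 and 7). For a nonzero analytic function there is a proper analytic map from a manifold with two properties. It is an isomorphism off the zero set, and it pulls the function back locally to a monomial times a unit.

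Apply this to $K'\prod_jp_j\prod_iw_i(1-w_i)$. Each factor then becomes a monomial times a unit, so it has constant sign on each orthant of a small chart. Keep the orthants that map into the piece, and reflect and rescale them. By compactness, finitely many of the resulting charts $g:[0,1]^d\to W$ cover $W$ up to a null set.

Each chart has the form stated in Section 3.2, is injective on $(0,1)^d$, and is given by a power series that converges on a polydisc of radius greater than $1$. The volume law holds with $\lambda=\min_{g,j}(h_j+1)/k_j$. The multiplicity $m$ is the largest number of indices attaining this minimum in one chart.

**Tameness** (van den Dries and Miller, 1996; Yomdin and Comte, 2004). A set is *definable* if it is first-order definable from polynomials and from analytic functions restricted to compact boxes. We use three facts.

1. The members of a definable family have a bounded number of connected components.
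2. A definable family of surjections has a definable family of sections. The image of each section has the dimension of its domain.
3. In a definable family of subsets of a fixed box, the members of dimension at most $e$ have uniformly bounded $e$-dimensional Hausdorff measure.

### A.2 Lemmas

**Lemma 1.** *Let $f$ be a bounded Borel probability density on $[0,1]^d$. The generic grid meets $\{f>0\}$ with probability at least $1/(1+\Delta)$, where*
$$\Delta=\sum_{I\ne\emptyset}4^{|I|}\,\|f_I\|_\infty/n_I .$$

*Proof.* Put $\eta_i=\theta_i/n_i$ and, with products of vectors taken coordinatewise,
$$Z=\Big(\prod_i\eta_i\Big)\sum_{j\in\mathbb Z^d}f\big(\eta\,(j+u)\big).$$
As a function of $u$, $Z$ has Fourier coefficients $\hat f(j/\eta)$. So $\mathbb EZ=1$ and
$$\mathbb EZ^2=\sum_{j\in\mathbb Z^d}\mathbb E\,|\hat f(j/\eta)|^2 .$$
For an integer $l\ge1$, the variable $l/\eta_i$ has density $n_il/\omega^2\le2/\omega$ at points $\omega$ with $\omega/n_i\le l\le2\omega/n_i$, and density zero elsewhere. At most $2\omega/n_i$ values of $l$ contribute at a given $\omega$. So these densities sum to at most $4/n_i$. Negative $l$ is symmetric.

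The restriction of $\hat f$ to $\mathbb R^I$ is $\widehat{f_I}$. By independence and Plancherel's theorem, the vectors $j$ with support exactly $I$ contribute at most
$$\frac{4^{|I|}}{n_I}\int f_I^2\ \le\ \frac{4^{|I|}}{n_I}\|f_I\|_\infty .$$
Hence $\mathbb EZ^2\le1+\Delta$, and $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

**Lemma 2.** *Let $F(z,s)$ be analytic near a compact box $Q\times P\subset\mathbb R^p\times\mathbb R^q$, with values in $\mathbb R^e$, where $e\le p$. Let $\mathcal J(z,s)$ be the norm of the vector of $e\times e$ minors of $\partial F/\partial z$. There is a constant $C_F$ such that, for all $s\in P$:*

*(a) $\mathrm{Vol}\,F(Q,s)\le C_F\max_Q\mathcal J(\cdot,s)$.*

*(b) For $\tau>0$, the map $F(\cdot,s)$ sends Lebesgue measure on $\{z\in Q:\mathcal J\ge\tau\}$ to a measure with density at most $C_F/\tau$.*

*Proof.* (a) By fact 2, there is a definable family of sets $\Sigma_s\subseteq Q$, of dimension at most $e$, that map onto $F(Q,s)$. By fact 3, their $e$-dimensional measures are bounded. The Jacobian of $F$ along any $e$-plane is at most $\mathcal J$, so the area formula gives the claim.

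(b) By the coarea formula, the density at $w$ is the integral of $1/\mathcal J$ over $\{z\in Q:F=w,\ \mathcal J\ge\tau\}$ with respect to $(p-e)$-dimensional measure. These sets form a definable family and have dimension at most $p-e$. Apply fact 3. ∎

**Lemma 3.** *For each chart $g$ and each $s\in(0,1]^d$, there is a probability density $f_s$, vanishing outside $g(\prod_j(s_j/2,s_j))$, such that (4) holds uniformly in $s$.*

*Proof.* Fix $I\ne\emptyset$ and let $F(z,s)=g_I(s_1z_1,\dots,s_dz_d)$ for $z\in[0,1]^d$. Write the series (3) as $\sum_a\gamma_{J,a}y^a$. The minor of $\partial F/\partial z$ with columns $J$ is then
$$\sum_a\gamma_{J,a}\,s^a\,z^{a-\mathbf 1_J}.$$
Let $R_{I,s}(z)$ be the vector of these minors divided by $\mu_I(s)$. Its Taylor coefficients are bounded in modulus by $|\gamma_{J,a}|$. So $R_{I,s}$ is uniformly bounded, and Lemma 2(a) gives the first estimate in (4).

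The maximum defining $\mu_I(s)$ is attained at one of the finitely many minimal elements of $\mathcal N_I$. Hence, among a fixed finite set of Taylor coefficients of $R_{I,s}$, one always has modulus at least some $\gamma_0>0$. The functions $R_{I,s}$ therefore lie in a set of nonzero analytic functions that is compact under uniform convergence on $[0,1]^d$.

It follows that there is $\tau>0$ with
$$\mathrm{Vol}\{z:|R_{I,s}(z)|<\tau\}\le4^{-d}/2\qquad\text{for all }I\text{ and }s .$$
Otherwise a limit of these functions would be a nonzero analytic function vanishing on a set of positive measure.

So the set $Q_s$ of $z\in(1/2,1)^d$ with $|R_{I,s}(z)|\ge\tau$ for all $I$ has volume at least $2^{-d}/2$. Let $f_s$ be the density of $g(sz)$ for $z$ uniform on $Q_s$. Lemma 2(b) gives the second estimate in (4). ∎

### A.3 Theorems

In both proofs, the minors of the test family are polynomials in $t$ whose coefficients are rational in the other variables. So the orders $o_I$ do not depend on the open set $U$. They can be bounded above by evaluating a single minor at any point where the family is defined.

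**Proof of Theorem 5.** We have $\beta\ge\lambda/d\ge\lambda_0/d$, so it suffices to prove $\beta\le\lambda_0/d$.

*The family.* Call an index $i$ *transient* if $i\le H'$ and *persistent* otherwise. Let $\Pi$ be the projection onto the persistent coordinates. For $0\le l\le L$ define
$$p^+_l(i)=p^-_l(i)=\min\{L,\ (lH'-(i-1)L)_+\}\qquad(i\text{ transient}),$$
and $p_l^+(i)=L$, $p_l^-(i)=0$ for persistent $i$. Put
$$q_l(i)=p_l^+(i)-p_{l-1}^+(i),\qquad c_l(i,j)=\big(p^+_l(i)-p^-_{l-1}(j)\big)_+ .$$
Then $\sum_iq_l(i)=H'$ for each $l$. Write $A_*=G_L\Pi G_0^{-1}$ and set
$$A_l=G_lD_lG_{l-1}^{-1},\qquad D_l(i,j)=\delta_{ij}\,t^{q_l(i)}+z_{lij}\,t^{c_l(i,j)} .$$
The variables are $z$ and the invertible matrices $G_1,\dots,G_{L-1}$.

We claim that row $i$ of $D_l\cdots D_1-\Pi$ is $O(t^{p^+_l(i)})$. This holds for $l=0$. If it holds for $l-1$, then row $j$ of $D_{l-1}\cdots D_1$ is $O(t^{p^-_{l-1}(j)})$, and the definitions of $q_l$ and $c_l$ give the claim for $l$. Since $p_L^+\equiv L$, we obtain $K=O(t^{2L})$. On a small open set of variables, the family takes values in every sufficiently large cube.

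*Symmetry.* Treat $G_0$ and $G_L$ as indeterminates that are not differentiated. The substitutions $G_l\mapsto P_lG_l$, with permutation matrices $P_l$, show that the resulting orders $o_I$ are invariant under permuting the neurons at each level. The orbits of these permutations on the weights are the layers.

The orders keep these values when $(G_0,G_L)$ is specialized outside a null set. The map $(G_0,G_L)\mapsto A_*$ is a submersion onto the matrices of rank $r$, so almost every $A_*$ arises from such a pair. By Proposition 4 with $\kappa=2L$, it remains to show that the union of any set $\mathcal L$ of layers has order at most $2\lambda_0|\mathcal L|$.

*The minors.* At $z=0$ and $G_0=\dots=G_L=\mathrm{Id}$, write $X_l=dG_l$, with $X_0=X_L=0$. Then
$$dA_l(i,j)=t^{q_l(j)}X_l(i,j)-t^{q_l(i)}X_{l-1}(i,j)+t^{c_l(i,j)}\,dz_{lij}.$$
The Jacobian splits into one block for each pair $(i,j)$. Put $Q_i=\sum_{l\in\mathcal L}q_l(i)$, so that $\sum_iQ_i=H'|\mathcal L|$. Each of the following choices of one variable for every $l\in\mathcal L$ gives a triangular minor of the block.

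- If $j$ is transient, choose $X_l$, or $dz_L$ when $l=L$. Since $c_L(i,j)=q_L(j)$, the order is $Q_j$.
- If $i$ is transient, choose $X_{l-1}$, or $dz_1$ when $l=1$. Since $c_1(i,j)=q_1(i)$, the order is $Q_i$.
- For any pair, choose $dz_l$. The order is $\sum_{l\in\mathcal L}c_l(i,j)$.

We now add up four kinds of pairs.

1. *Both indices persistent.* The differences $X_l-X_{l-1}$, $l\in\mathcal L$, are independent unless $\mathcal L$ contains every layer. In that case one $dz$ is needed, at order $L$. The total is at most $r^2|\mathcal L|$.
2. *Exactly one index persistent.* The first two choices give a total of $2rH'|\mathcal L|$.
3. *Both transient, $i\le j$.* The better of the first two choices has order at most $(Q_i+Q_j)/2$. The total is at most $\frac12H'(H'+1)|\mathcal L|$.
4. *Both transient, $i>j$.* Use the third choice. The number $c_l(i,j)$ counts the $\tau\in\{1,\dots,L\}$ for which $(j-1)L+\tau$ and $(i-1)L+\tau$ both lie in $((l-1)H',\,lH']$. So $\sum_{i>j}c_l(i,j)$ counts the pairs among $H'$ consecutive integers that are congruent modulo $L$. The total is $|\mathcal L|\sum_l\binom{e_l}{2}$.

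By (6), the four totals sum to $2\lambda_0|\mathcal L|$. ∎

**Proof of Theorem 6.** Encode the law of $\varrho$ by $\alpha_i=\mathbb P(\varrho<i)$ for $1\le i\le H$. These are exactly the nondecreasing sequences in $[0,1]$ with $\alpha_i=1$ for $i>M$. Put $\alpha'_i=1-\alpha_{H+1-i}$. The three numerators in the theorem are
$$\nu_1=\sum_{i\le H,\,j\le M}\alpha_{\min(i,j)},\qquad \nu_2=\sum_{i\le H,\,j\le N}\alpha'_{\min(i,j)},\qquad \nu_{12}=\nu_1+N\sum_i(1-\alpha_i).$$

*Upper bound.* By continuity we may assume that all $q\alpha_i$ are integers, for some integer $q\ge1$. Use the family
$$A_1=G\,\mathrm{diag}(t^{q\alpha_i})\,Z_1,\qquad A_2=Z_2\,\mathrm{diag}(t^{q(1-\alpha_i)})\,G^{-1},$$
with variables $G,Z_1,Z_2$. It has order $2q$, and it lies in $W$ when $G$ is near the identity and $Z_1,Z_2$ are small. Its orders are invariant under permutations of the input, hidden and output units. By Proposition 4, only the two layers and their union matter.

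At $G=\mathrm{Id}$ and $Z_1(i,j)=\delta_{ij}$, pair the entry $A_1(i,j)$ with the variable $G(i,j)$ if $j<i$, and with $Z_1(i,j)$ otherwise. This gives a diagonal minor of order $q\nu_1$. Pairing $A_2$ with $Z_2$ as well gives a triangular minor of order $q\nu_{12}$. The transposed argument, with the hidden units in reverse order, gives order at most $q\nu_2$ for $A_2$ alone.

*Lower bound.* Put $t=\sqrt\epsilon$ and take $(A_1,A_2)\in S_\epsilon$. Let $\sigma_1\ge\dots\ge\sigma_H$ be the singular values of $A_1$, padded with zeros, and let $\omega_1,\dots,\omega_H$ be corresponding left singular vectors. Let $\alpha_i$ be $\log\sigma_i/\log t$, truncated to $[0,1]$. Since $\sigma_i|A_2\omega_i|\le t$ and $W$ is bounded,
$$\sigma_i\lesssim t^{\alpha_i},\qquad |A_2\omega_i|\lesssim t^{1-\alpha_i}.$$
By the min–max principle, the $i$th singular value of $A_2$ is $\lesssim t^{\alpha'_i}$. Split $S_\epsilon$ into $O(\Lambda^H)$ classes according to the value of $\alpha$ to precision $1/\Lambda$.

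In terms of its $\min(H,M)$ singular values, Lebesgue measure on $\mathbb R^{H\times M}$ has density proportional to $\prod_i\sigma_i^{|H-M|}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. So the projection of a class to $A_1$ has volume
$$\lesssim\prod_{i\le\min(H,M)}t^{(H+M-2i+1)\alpha_i}=t^{\nu_1}.$$
In the same way, its projection to $A_2$ has volume $\lesssim t^{\nu_2}$. For fixed $A_1$, the admissible $A_2$ have volume $\lesssim\prod_it^{N(1-\alpha_i)}$, so the class itself has volume $\lesssim t^{\nu_{12}}$.

Let $\gamma\ge0$ be smaller than the claimed value of $\beta$, and use $\epsilon^{-\gamma}$ levels per weight. For each class, applying (2) to one of these three sets bounds the probability of meeting the class by $O(\epsilon^\delta)$, with $\delta>0$ independent of the class. The success probability therefore tends to zero, and Theorem 1(c) gives $\gamma\le\beta$. ∎
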